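\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[bookmarks]{hyperref}
\allowdisplaybreaks

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\TV}{\mathrm{TV}}

\title{A Direct Proof of a Stability Criterion for Parallel Fluid Queues
with Stochastic Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the stability theorem of Jin and Amin for
piecewise-deterministic queueing (PDQ) systems. These are parallel fluid
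queues whose capacities follow an irreducible finite Markov chain and whose
constant demand is split by a continuous, monotone routing policy. The theorem
gives exponential convergence in total variation if the empty system has spare
capacity at every server in some mode, and if a bilinear matrix inequality
(BMI) is feasible. Our proof uses one explicit supermartingale for two
independent copies of the system. It needs no minorization condition and no
theorem of Harris type. The formula for the convergence rate in the original
statement is recovered after rescaling the solution of the BMI. A two-server
example shows that the formula is false in general without this rescaling.
\end{abstract}

\section{Introduction}

When incidents reduce the capacities of parallel routes at random times, an
operator needs to know whether a routing policy lets the queues settle into a
steady state. Jin and Amin~\cite{jin18} studied this question with the
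\emph{piecewise-deterministic queueing} (PDQ) model, assuming an ergodic
capacity process and a continuous, monotone policy. Their main theorem
\cite[Theorem~2]{jin18} gives exponential convergence to a unique invariant
probability measure under two conditions: (i) in some ``nominal'' mode, every
server of the empty system has spare capacity, and (ii) a certain bilinear
matrix inequality (BMI) has a positive solution. In this note, we derive the
theorem directly from Dynkin's formula and the strong Markov property.

The existing proof follows the drift-and-minorization method. It bounds the
probability of emptying the system, verifies a drift inequality, and leaves
the convergence itself to a general theorem of Meyn and Tweedie
\cite[Theorem~6.1]{meyn93}. The shortest alternative known to us is to
substitute the elementary proof of Harris' theorem by Hairer and
Mattingly~\cite{hairer11}. One must then still sample the process at discrete
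times, prove a minorization that is uniform on a sublevel set, establish a
contraction in a weighted norm, and return to continuous time. For
stochastically ordered processes on a half-line, coupling at zero gives a more
direct argument~\cite{lund96,sarantsev15}, but the state of a PDQ system
consists of a mode and several queues. The later studies \cite{jin19,tang20}
of related networks concern boundedness on average rather than convergence.

Our proof replaces all four of the steps just listed by a generator
computation. The BMI provides a growing exponential $V$ of the total queue
length, as in~\cite{jin18}. We observe that the nominal mode provides a
\emph{decaying} exponential $G$. For a large constant $K$, the function
\[
V(z)+V(z')+K\big(1-G(z)G(z')\big)
\]
of two independent copies then has negative drift until both copies are empty
and in the nominal mode. At that time the copies have met, and convergence
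follows.

Several ingredients are borrowed. The function $V$ and the estimates of the
discharge rate come from~\cite{jin18}; we prove them afresh from a single
inequality. The independent coupling goes back to Doeblin
(see~\cite{lindvall92}), and drift functions of two copies are used in
\cite{rosenthal02,hairer11}. The closest method is that of Eberle, Guillin,
and Zimmer~\cite{eberle19}, who avoid small sets for diffusions by using a
reflection coupling and adding a bounded concave function of the distance to
$V(z)+V(z')$. The function $G$ resembles the exponential barrier in Hopf's
maximum principle. What we add is the product $G(z)G(z')$, tuned so that the
progress of either copy outweighs the risk that the other leaves the meeting
point.

In Section~\ref{Sec_Model}, we recall the model. In Section~\ref{Sec_Main}, we
briefly prove the necessary condition of~\cite{jin18}
(Theorem~\ref{Thm_Nec}), and then the main theorem (Theorem~\ref{Thm_Suf}).
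One clause of the original statement needs care, since it expresses the
convergence rate through a solution of the BMI. We prove that every solution
can be rescaled to a solution for which this expression is valid. In
Section~\ref{Sec_Example}, we show that it can fail for a solution fixed in
advance.

\section{Piecewise-Deterministic Queueing Model}
\label{Sec_Model}

We use the notation of~\cite{jin18}. There are $n$ parallel servers, with
queue lengths $Q(t)\in\Q:=\real_{\ge0}^n$. For a vector $q\ge0$ we write
$|q|=\sum_kq_k$. The $k$-th unit vector is $\bfe_k$, and $\bfe$ is a vector of
ones.

The \emph{mode} $I(t)$ is a continuous-time Markov chain on
$\I=\{1,\ldots,m\}$. Its generator $\Lambda$ has off-diagonal entries
$\lambda_{ij}$ and diagonal entries $-\nu_i$, where
$\nu_i=\sum_{j\ne i}\lambda_{ij}$. In mode $i$, server $k$ has
\emph{saturation rate} (capacity) $u_k^i\ge0$.

\begin{asm}
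\label{Asm_Mode}
The mode chain is ergodic, i.e.\ irreducible. Its stationary distribution is
denoted by $\sfp$.
\end{asm}

A \emph{routing policy} $\phi:\I\times\Q\to\real_{\ge0}^n$ splits a constant
demand $A\ge0$ among the servers. It is \emph{admissible} if $|\phi|\equiv A$,
in which case it is also bounded.

\begin{asm}
\label{Asm_Policy}
Each $\phi_k(i,q)$ is continuous in $q$, non-increasing in $q_k$, and
non-decreasing in every other coordinate of $q$.
\end{asm}

By monotonicity, an admissible policy has the limiting inflows
\begin{align}
\varphi_{hk}^i:=\lim_{x\to\infty}\phi_h(i,x\bfe_k).
\label{eq_varphi}
\end{align}
The \emph{discharge rate} of server $k$ is\footnote{The displayed definition
\cite[(5)]{jin18} has $q=0$ in place of $q_k=0$. We follow the verbal
definition that precedes it.}
\[
r_k(i,q):=\begin{cases}
u_k^i,&q_k>0,\\
\min\{u_k^i,\phi_k(i,q)\},&q_k=0.
\end{cases}
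\]
The state is $Z(t)=(I(t),Q(t))$, where $Q$ is Lipschitz in $t$ and satisfies
\begin{align}
\dot Q(t)=\phi(Z(t))-r(Z(t))\quad\text{for a.e.\ }t.
\label{eq_ode}
\end{align}
Existence and uniqueness of these paths are treated as part of the model
in~\cite{jin18}; the Appendix checks them for completeness. The total queue
length changes at the rate $\Delta(i,q):=A-|r(i,q)|\le A$, so
\begin{align}
|Q(t)|\le|Q(0)|+At.
\label{eq_speed}
\end{align}

We use two basic facts about piecewise-deterministic
processes~\cite{davis84}. First, $Z$ is a right-continuous strong Markov
process. Second, for $f$ continuously differentiable in $q$, let
\[
\Ell f(i,q):=\big(\phi(i,q)-r(i,q)\big)^T\nabla_qf(i,q)
+\sum_{j\ne i}\lambda_{ij}\big(f(j,q)-f(i,q)\big).
\]
Then, for any constant $c$, the process
$e^{ct}f(Z(t))-\int_0^te^{cs}(\Ell f+cf)(Z(s))\,ds$ is a martingale
(\emph{Dynkin's formula}); integrability is guaranteed by \eqref{eq_speed}.
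Both facts also apply to a pair of independent copies of $Z$. The generator
$\Ell_2$ of the pair is the sum of $\Ell$ acting on the first argument and
$\Ell$ acting on the second. We shall only need to apply $\Ell$ to
exponentials, for which
\begin{align}
f(i,q)=w^ie^{s|q|}\quad\Longrightarrow\quad
\Ell f(i,q)=\big(s\Delta(i,q)w^i+(\Lambda w)^i\big)e^{s|q|}.
\label{eq_Lexp}
\end{align}

Let $P_t(z;\cdot)$ be the law of $Z(t)$ given $Z(0)=z$, and let
$\|\mu-\mu'\|_\TV=\sup_{\mathcal E}|\mu(\mathcal E)-\mu'(\mathcal E)|$.

\begin{dfn}[Stability]
The PDQ system is \emph{stable} if there is a probability measure $\mu_\phi$
such that $\|P_t(z;\cdot)-\mu_\phi\|_\TV\to0$ as $t\to\infty$, for every
$z\in\I\times\Q$.
\end{dfn}

\section{Stability under Feedback Routing}
\label{Sec_Main}

We begin with the necessary condition. Its proof is a condensed form of the
one in~\cite{jin18}.

\begin{thm}
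\label{Thm_Nec}
Let $\phi$ be admissible, and let Assumptions~\ref{Asm_Mode}
and~\ref{Asm_Policy} hold. If the PDQ system is stable, then
$\sum_i\sfp_i\varphi_{kk}^i\le\sum_i\sfp_iu_k^i$ for every server $k$.
\end{thm}

\begin{proof}
Since $\phi_k(i,q)\ge\phi_k(i,q_k\bfe_k)\ge\varphi_{kk}^i$ and
$r_k(i,q)\le u_k^i$, we have
\[
Q_k(t)\ge\int_0^t\big(\varphi_{kk}^{I(s)}-u_k^{I(s)}\big)\,ds.
\]
If the claimed inequality fails for $k$, the ergodic theorem for the mode
chain gives $Q_k(t)\to\infty$ a.s. Then $\mu_\phi\{q_k\le x\}=0$ for all $x$,
which is impossible.
\end{proof}

For the sufficient condition, define the vector $R_{\min}\in\real^m$ by
\begin{align}
R_{\min}^i:=\min_k\Big(u_k^i+\sum_{h\ne k}\min\{u_h^i,\varphi_{hk}^i\}\Big).
\label{eq_Rmin}
\end{align}

\begin{thm}
\label{Thm_Suf}
Let $\phi$ be admissible, and let Assumptions~\ref{Asm_Mode}
and~\ref{Asm_Policy} hold. Suppose that some mode $i^*$ satisfies
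\begin{align}
\phi_k(i^*,0)<u_k^{i^*},\quad k=1,\ldots,n,
\label{eq_nominal}
\end{align}
and that $a\in\real_{>0}^m$ and $b>0$ satisfy the BMI
\begin{align}
\big(\diag(A\bfe-R_{\min})b+\Lambda\big)a\le-\bfe.
\label{eq_BMI}
\end{align}
Then the PDQ system is stable, it has a unique invariant probability measure
$\mu_\phi$, and there are $B,c>0$ such that
\begin{align}
\|P_t((i,q);\cdot)-\mu_\phi\|_\TV\le B\big(a^ie^{b|q|}+1\big)e^{-ct},
\quad(i,q)\in\I\times\Q,\ t\ge0.
\label{eq_rate}
\end{align}
Moreover, after $a$ is multiplied by a suitable constant $\kappa\ge1$, both
\eqref{eq_BMI} and \eqref{eq_rate} hold with $c=\min_i1/(2a^i)$.
\end{thm}

Write $o:=(i^*,0)$ and $\nu:=\nu_{i^*}$. The proof turns \eqref{eq_nominal}
and \eqref{eq_BMI}, respectively, into the following properties:
\begin{enumerate}[(A)]
\item There is a function $G(i,q)=g^ie^{-\beta|q|}$, with $0<g^i\le1$ and
$\beta>0$, such that $\Ell G\ge-\nu G$ at $o$, and $\Ell G\ge(\nu+1)G$ at
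every other state.
\item The function $V(i,q)=a^ie^{b|q|}$ satisfies
$\Ell V\le d-\frac12e^{b|q|}$ everywhere, for some $d>0$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{Thm_Suf}]
Suppose that $q_k>0$, so that server $k$ discharges at rate $u_k^i$. A server
$h\ne k$ either discharges at rate $u_h^i$, or has $q_h=0$ and discharges at
rate $\phi_h(i,q)\ge\phi_h(i,q_k\bfe_k)$. Hence
\begin{align}
\Delta(i,q)\le A-u_k^i-\sum_{h\ne k}\min\{u_h^i,\phi_h(i,q_k\bfe_k)\}
\quad\text{whenever }q_k>0.
\label{eq_key}
\end{align}

\noindent\underline{Property (A)}:
Let $\varepsilon:=\min_k\big(u_k^{i^*}-\phi_k(i^*,0)\big)>0$. For $i=i^*$, the
$h$-th minimum in \eqref{eq_key} is at least $\phi_h(i^*,0)$. Since
$|\phi(i^*,0)|=A$, it follows that $\Delta(i^*,q)\le-\varepsilon$ for $q\ne0$.
Also, $\Delta(o)=0$ by \eqref{eq_nominal}. Set
\[
\beta:=\frac{2\nu+1}{\varepsilon},\qquad
\theta:=\beta A+\nu+1,\qquad
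g^i:=\E\big[e^{-\theta\sigma}\mid I(0)=i\big],
\]
where $\sigma:=\inf\{t\ge0:I(t)=i^*\}$ is a.s.\ finite by
Assumption~\ref{Asm_Mode}. Then $0<g^i\le1=g^{i^*}$, and so
$(\Lambda g)^{i^*}\ge-\nu$. For $i\ne i^*$, conditioning on the first jump
gives $(\nu_i+\theta)g^i=\sum_{j\ne i}\lambda_{ij}g^j$, i.e.\
$(\Lambda g)^i=\theta g^i$. By \eqref{eq_Lexp},
\[
\frac{\Ell G}{G}(i,q)=-\beta\Delta(i,q)+\frac{(\Lambda g)^i}{g^i}\ge
\begin{cases}
-\beta A+\theta=\nu+1,&i\ne i^*,\\
\beta\varepsilon-\nu=\nu+1,&i=i^*,\ q\ne0,\\
-\nu,&i=i^*,\ q=0.
\end{cases}
\]

\noindent\underline{Property (B)}:
Apply \eqref{eq_key} to a longest queue, for which $q_k\ge|q|/n$. By
\eqref{eq_varphi} and \eqref{eq_Rmin}, we get
$\limsup_{|q|\to\infty}\Delta(i,q)\le A-R_{\min}^i$. Thus \eqref{eq_Lexp} and
\eqref{eq_BMI} give $\Ell V\le-\frac12e^{b|q|}$ for all large $|q|$. On the
remaining bounded set, $\Ell V+\frac12e^{b|q|}$ is at most some $d>0$, because
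$\Delta\le A$.

\medskip
\noindent\underline{Coupling}:
For $z=(i,q)$ and $z'=(i',q')$, let $S:=e^{b|q|}+e^{b|q'|}$. The set
$\{S\le8d\}$ is bounded, so we can choose $K>0$ with $KG(z)G(z')\ge2d$ on it.
Define
\[
W(z,z'):=V(z)+V(z')+K\big(1-G(z)G(z')\big).
\]
Then $\alpha\le W\le MS$, where $\alpha:=\min_ia^i$ and $M:=K+\max_ia^i$.
Suppose that $(z,z')\ne(o,o)$. By (A), one of the two ratios below is at least
$\nu+1$, and the other is at least $-\nu$:
\begin{align}
\Ell_2\big[G(z)G(z')\big]
=\Big(\frac{\Ell G(z)}{G(z)}+\frac{\Ell G(z')}{G(z')}\Big)G(z)G(z')
\ge G(z)G(z').
\label{eq_product}
\end{align}
Together with (B), this gives
\begin{align}
\Ell_2W\le2d-\frac S2-KG(z)G(z')\le-\frac S4\le-cW,
\qquad c:=\frac1{4M}.
\label{eq_drift}
\end{align}
Here $2d$ is absorbed by $KG(z)G(z')$ if $S\le8d$, and by $S/4$ otherwise.

Run independent copies $Z$ and $Z'$ from any $z$ and $z'$, and let $\tau$ be
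the first time at which both are at $o$. By \eqref{eq_drift} and Dynkin's
formula, $e^{ct}W(Z(t),Z'(t))$ stopped at $\tau$ is a positive
supermartingale. Hence $\alpha e^{ct}\Pr\{\tau>t\}\le W(z,z')$. By the strong
Markov property at $\tau$, we have
$\Pr\{Z(t)\in\mathcal E,\tau\le t\}=\Pr\{Z'(t)\in\mathcal E,\tau\le t\}$ for
every measurable $\mathcal E$. Therefore,
\begin{align}
\|P_t(z;\cdot)-P_t(z';\cdot)\|_\TV\le\Pr\{\tau>t\}
\le\frac M\alpha\big(e^{b|q|}+e^{b|q'|}\big)e^{-ct}.
\label{eq_two}
\end{align}

\noindent\underline{Convergence}:
For $0\le s\le1$, integrate \eqref{eq_two} over $z'$ with respect to
$P_s(z;\cdot)$. By \eqref{eq_speed}, this measure is carried by
$\{|q'|\le|q|+A\}$, so
\[
\|P_t(z;\cdot)-P_{t+s}(z;\cdot)\|_\TV\le Ce^{b|q|}e^{-ct},
\qquad C:=M(1+e^{bA})/\alpha.
\]
Summing over steps of length at most one extends this bound to all $s\ge0$,
with $C/(1-e^{-c})$ in place of $C$. Thus $P_t(z;\cdot)$ is Cauchy in total
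variation and converges to a probability measure $\mu_\phi$, which does not
depend on $z$ by \eqref{eq_two}. Letting $s\to\infty$ gives \eqref{eq_rate}
with $B=C/(\alpha(1-e^{-c}))$. The limit is invariant, since
$\mu_\phi P_s=\lim_tP_{t+s}(z;\cdot)=\mu_\phi$. Any invariant probability
measure $\pi$ equals $\lim_t\pi P_t=\mu_\phi$, by bounded convergence.

Finally, let $\kappa:=2M/\max_ia^i\ge1$. Replacing $a$ by $\kappa a$ preserves
\eqref{eq_BMI} and \eqref{eq_rate}, and $\min_i1/(2\kappa a^i)=1/(4M)=c$.
\end{proof}

The step that replaces Harris' theorem is \eqref{eq_product}. A copy waiting
at $o$ leaves at the fixed rate $\nu$, whereas the growth rate of $G$ away
from $o$ can be made as large as we like by making $G$ steep. Once that rate
exceeds $\nu$, no separate argument is needed to make the two copies visit $o$
at the same time.

\begin{rem}
In \cite[Theorem~2]{jin18}, the hypothesis is that \eqref{eq_BMI} has a
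solution, and the conclusion is \eqref{eq_rate} with $c=\min_i1/(2a^i)$.
Theorem~\ref{Thm_Suf} provides a solution for which this holds exactly as
written, with any feasible $b$. We do not prove it for \emph{every} solution,
because that statement is false, as shown next. The proof in~\cite{jin18}
obtains $\min_i1/(2a^i)$ as the constant in a drift inequality, and
\cite[Theorem~6.1]{meyn93} does not assert that this constant is the rate of
convergence.
\end{rem}

\section{Illustrative Example}
\label{Sec_Example}

In this section, we show that the rescaling in Theorem~\ref{Thm_Suf} cannot be
omitted. Take two servers, two modes, and
\[
A=1,\qquad u^1=[2,1]^T,\qquad u^2=[1,1]^T,\qquad
\lambda_{12}=1,\qquad\lambda_{21}=\lambda\in(0,1/2).
\]
In both modes, use the piecewise-affine policy
\[
\phi_2(q)=\min\{1,(q_1-1)_+\},\qquad\phi_1(q)=1-\phi_2(q),
\]
which starts to divert traffic when the first queue exceeds $1$. This policy
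is admissible, both assumptions hold, and \eqref{eq_nominal} holds with
$i^*=1$. Since $\varphi_{12}^i=\varphi_{21}^i=1$, we have $R_{\min}=[2,2]^T$.
Hence $a=\bfe$ and $b=1$ solve \eqref{eq_BMI}, and $\min_i1/(2a^i)=1/2$.

For $0<x<1$, the inflow and the discharge at the state $z_x=(2,[x,0]^T)$ both
equal $[1,0]^T$. A system started at $z_x$ therefore stays there until the
mode changes. The measure $\mu_\phi$ has at most countably many atoms, so we
can pick $x$ with $\mu_\phi(\{z_x\})=0$. Then
\[
\|P_t(z_x;\cdot)-\mu_\phi\|_\TV\ge P_t(z_x;\{z_x\})\ge e^{-\lambda t},
\quad t\ge0.
\]
Thus \eqref{eq_rate} forces $c\le\lambda<1/2$. Since $\lambda$ can be
arbitrarily small, no positive function of $(a,b)$ alone is a valid rate for
all PDQ systems. This is not due to slow mixing of the mode chain, whose
spectral gap here is $1+\lambda$.

\section*{Appendix: Well-Posedness of the Model}

It suffices to solve \eqref{eq_ode} in a fixed mode, which we drop from the
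notation.

\emph{Existence.} Given a continuous path $x:[0,T]\to\Q$, put
$y(t)=q+\int_0^t(\phi(x(s))-u)\,ds$ and
$\hat x_k(t)=y_k(t)+\max_{s\le t}(-y_k(s))_+$. The map $x\mapsto\hat x$ is
continuous in the uniform norm, and its values are uniformly Lipschitz paths
in $\Q$ starting at $q$. By Schauder's theorem it has a fixed point $Q$. Where
$Q_k>0$, we have $\dot Q_k=\phi_k(Q)-u_k$. Almost everywhere on $\{Q_k=0\}$,
we have $0=\dot Q_k\ge\phi_k(Q)-u_k$. Hence $Q$ satisfies \eqref{eq_ode}.

\emph{Uniqueness.} We use the $\ell_1$-contraction argument for monotone flows
(cf.~\cite{como15}). Given $q,q'\in\Q$, let $J=\{k:q_k>q_k'\}$, and let $w$ be
the coordinatewise maximum of $q$ and $q'$. By admissibility and monotonicity,
\[
\sum_{k\in J}\phi_k(q)\le\sum_{k\in J}\phi_k(w)
=A-\sum_{k\notin J}\phi_k(w)
\le A-\sum_{k\notin J}\phi_k(q')=\sum_{k\in J}\phi_k(q').
\]
Also, $r_k(q)=u_k\ge r_k(q')$ for $k\in J$. So $\sum_k(Q_k-Q_k')_+$ is
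non-increasing for any two solutions $Q$ and $Q'$. By symmetry, solutions are
unique and depend continuously on their initial values.

\end{document}
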